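# A SHORT PROOF OF THE MINIMAX RATE FOR SHARP CHANGE POINTS, ON A CORRECTED CLASS

Claude

*Autonomous unpublished manuscript*

Raimondo (1998) stated that $n^{-1/(1+2\alpha)}$ is the minimax rate for locating a singularity of order $\alpha\ge 0$ from $n$ equispaced noisy values of a signal. The statement needs a correction. Its upper bound fails on the class as printed, and for $\alpha>0$ its lower bound fails on the uniformly Hölder class used in the proof. We give short, elementary proofs of the lower bound on the first class and of the upper bound on the second. The same proofs give both bounds on a single class, with fixed constants, in which the Hölder bound is allowed to grow near the singularity. The lower bound assumes Gaussian errors and, on this last class, an inequality between two constants which is automatic for integer $\alpha$. The upper bound holds for arbitrary independent identically distributed errors, so the original moment condition is removed. The estimator is a point which passes the longest run of median tests, from coarse scales to fine.

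*AMS subject classifications.* 62G05, 62G20.
*Key words and phrases.* Change point, cusp, finite differences, median, minimax rate, nonparametric regression.

## 1. Introduction

A signal $f$ is observed with additive noise at the points $i/n$, $i=1,\dots,n$. It is smooth except at one point $\theta$, where it has a singularity of order $\alpha$: a jump if $\alpha=0$, a cusp if $0<\alpha<1$, a kink if $\alpha=1$, and so on. Korostelev (1987) showed that a jump can be located at the rate $n^{-1}$. Müller (1992) treated jumps in derivatives by kernel methods, and Wang (1995) treated cusps by wavelets. Theorem 2.7 of Raimondo (1998) asserts that, for every $\alpha\ge0$,
$$r_n=n^{-1/(1+2\alpha)}$$
is an upper rate under a moment condition on the errors, and a lower rate when they are Gaussian. His estimator has two stages. Wavelet coefficients of one half of the sample give a preliminary position, and the other half is used to reduce the problem to a known result on the disorder time of a Bernoulli sequence. The later estimators of Park and Kim (2004) and of Goldenshluger, Tsybakov and Zeevi (2006) also have two stages.

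The theorem is not true exactly as stated. The printed class, here called $\mathcal F$, has no uniform constants, and no estimator is uniformly consistent on it. The proof of the upper bound works instead with a fixed Hölder constant on each side of $\theta$, which defines a class $\mathcal H$. On $\mathcal H$, however, $r_n$ can be improved whenever $\alpha>0$. For jumps in an otherwise Lipschitz derivative this was pointed out by Goldenshluger, Tsybakov and Zeevi (2006, Section 5); see also Cheng and Raimondo (2008).

We prove each half of the theorem on the class where it holds: the upper bound on $\mathcal H$, for any i.i.d. errors, and the lower bound on $\mathcal F$, for Gaussian errors. We do so through a class $\mathcal G\supset\mathcal H$ on which both halves hold, the lower bound subject to an inequality between two constants. Unlike $\mathcal H$, the class $\mathcal G$ accommodates continuous cusps.

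The upper bound rests on one observation. Once $\theta$ is known to within a multiple of $h$, a bounded number of tests at scale $h$ will halve the uncertainty. Each test errs with probability at most $2\exp(-cnh^{1+2\alpha})$, and these bounds can be summed over the dyadic scales above $r_n$ without logarithmic loss. We need no wavelets, preliminary estimator, sample splitting, disorder problem or approximation of sums by integrals. The outside results used for the main theorem are Rolle's theorem, Hoeffding's binomial inequality and the Neyman–Pearson lemma.

Several ingredients are borrowed. The two-sided increment of a derivative and the rescaling in the lower bound are as in Raimondo (1998). Following a singularity across scales is familiar from Mallat and Hwang (1992), and stopping at the last scale where the tests are compatible is in the spirit of Lepski (1990). Gavioli-Akilagun and Fryzlewicz (2023) use finite differences on geometric scales to localize changes in piecewise polynomials, up to logarithmic factors. Medians and signs are standard remedies for heavy tails; see Brown, Cai and Zhou (2008) and Fryzlewicz (2021). The weighted Hölder condition defining $\mathcal G$ is of two-microlocal type [Jaffard (1991)].

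**Summary.** Section 2 defines the classes and states the theorem. Section 3 introduces the test function, and Section 4 gives the estimator and the two bounds. The examples of Section 5 explain why the class had to be corrected; they are not needed for the main theorem. Proofs are in the Appendix.

## 2. The sharp change point problem

We observe
$$Y_i=f(i/n)+\mathcal E_i,\qquad i=1,\dots,n,$$
where the $\mathcal E_i$ are i.i.d. real random variables. Fix $\alpha\ge0$, let $N=\lfloor\alpha\rfloor$, and fix $s$ with $\alpha<s\le N+1$. Put
$$\beta=\alpha-N,\qquad \gamma=s-N,\qquad\text{so that } 0\le\beta<\gamma\le1 .$$
Fix also $0<a<b<1$. Throughout, $K,L>0$ and $0<\rho\le\min(a,1-b)$; in particular $\rho<1/2$.

We consider functions $f$ on $[0,1]$ which are $N$ times differentiable off a point $\theta\in[a,b]$, and of class $C^{N-1}$ if $N\ge1$. Write $g=f^{(N)}$. The cusp condition is
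$$|g(\theta+u)-g(\theta-u)|\ge Ku^\beta,\qquad 0<u\le\rho. \tag{1}$$
The uniform and the weighted Hölder conditions are, for $0\le x<y\le1$,
$$|g(y)-g(x)|\le L(y-x)^\gamma\qquad\text{if }\theta\notin[x,y], \tag{2}$$
$$|g(y)-g(x)|\le L\,d^{\alpha-s}(y-x)^\gamma\qquad\text{if } y-x\le d\le\operatorname{dist}(\theta,[x,y]). \tag{3}$$

**DEFINITION 2.1.** The class $\mathcal G=\mathcal G_{s,\alpha}(K,L,\rho)$ consists of the functions satisfying (1) and (3). The class $\mathcal H=\mathcal H_{s,\alpha}(K,L,\rho)$ consists of those satisfying (1) and (2).

**DEFINITION 2.2** [Raimondo (1998)]. The class $\mathcal F=\mathcal F_{s,\alpha}$ consists of the functions satisfying (1) for some $K,\rho$ together with the following requirement: if $\beta=0$, then (2) holds for some $L$; if $\beta>0$, then $g$ is differentiable off $\theta$.

In each class $f$ determines $\theta=\theta(f)$, because at any other point the symmetric increment of $g$ is $o(u^\beta)$. Since $d\le1$ in (3), we have $\mathcal H\subset\mathcal G$. A sufficient condition for (3) is
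$$|g'(x)|\le L|x-\theta|^{\beta-1},\qquad x\ne\theta. \tag{4}$$
Indeed, (4) bounds the left side of (3) by $Ld^\beta(y-x)/d\le Ld^\beta\{(y-x)/d\}^\gamma$.

**DEFINITION 2.3.** A positive sequence $u_n$ is an *upper rate* for a class $\mathcal C$ if some estimator $\hat\theta_n$ satisfies
$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{f\in\mathcal C}\mathbb P_f(|\hat\theta_n-\theta|\ge Cu_n)=0 .$$
It is a *lower rate* if, for some $C>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat\theta_n}\ \sup_{f\in\mathcal C}\mathbb P_f(|\hat\theta_n-\theta|\ge Cu_n)>0 .$$
A sequence with both properties is the *minimax rate*.

**THEOREM 2.4.** *Let $r_n=n^{-1/(1+2\alpha)}$.*

(a) *For every error distribution and all $K,L,\rho$, the sequence $r_n$ is an upper rate for $\mathcal G$, and hence for $\mathcal H$.*

(b) *If the errors are standard Gaussian and $L>\beta K$, then $r_n$ is a lower rate for $\mathcal G\cap\mathcal F$, and hence for $\mathcal G$ and for $\mathcal F$. When $\alpha=0$ it is also a lower rate for $\mathcal H$.*

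*Under the assumptions of* (b), *$r_n$ is therefore the minimax rate for $\mathcal G$, for $\mathcal G\cap\mathcal F$ and, when $\alpha=0$, for $\mathcal H$.*

**REMARK 2.5.** The condition $L>\beta K$ says that the model cusp $g(x)=K(x-\theta)_+^\beta$ satisfies (4) strictly. It is automatic for integer $\alpha$. It does not restrict the conclusion for $\mathcal F$, since that class does not depend on $K$ or $L$.

**REMARK 2.6.** Raimondo assumes a finite moment of order $r>1/(s-\alpha)$. His Remark 2.9 asks whether $r$ must grow as $s$ approaches $\alpha$. By part (a), no moment is needed on $\mathcal H$, or even on $\mathcal G$.

## 3. A test of local regularity

Choose first an integer $\lambda$, and then an integer $M$, such that
$$\lambda\ge2(N+1),\qquad (N+1)L(\lambda/2)^{\alpha-s}\le K/8, \tag{5}$$
$$M\ge4\lambda/\rho,\qquad 4\lambda L(M/2)^{\alpha-s}\le K/4. \tag{6}$$
This is possible because $s>\alpha$. Note that $M\ge8\lambda$. Our test function compares two finite differences of order $N$, one on each side of $x$:
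$$D_hf(x)=\Delta_h^Nf(x+\lambda h)-\Delta_h^Nf(x-\lambda h),\qquad 
\Delta_h^Nf(z)=\sum_{k=0}^N(-1)^{N-k}\binom Nk f(z+kh).$$
Suppose that $0<h\le\rho/(2\lambda)$, $t\in[a,b]$ and $|x-t|\le h$. All the points entering $D_hf(x)$ are then within $3\lambda h/2<\rho$ of $t$, so they lie in $(0,1)$.

**PROPOSITION 3.1.** *Let $f\in\mathcal G$ and $0<h\le\rho/(2\lambda)$.*

(i) *There is a sign $\sigma\in\{-1,1\}$ such that $\sigma D_hf(x)\ge\frac34Kh^\alpha$ for all $x$ with $|x-\theta|\le h$.*

(ii) *If $t\in[a,b]$ and $|t-\theta|\ge Mh$, then $|D_hf(x)|\le\frac14Kh^\alpha$ for all $x$ with $|x-t|\le h$.*

## 4. The effect of noise

Theorems 4.1 and 4.3 below give parts (a) and (b) of Theorem 2.4, respectively.

### 4.1. Estimator and upper bound

Let $n\ge2\lambda/\rho$. Let $h_1>h_2>\dots>h_J=1/n$ be those numbers $2^k/n$, $k=0,1,\dots$, which do not exceed $\rho/(2\lambda)$. Then $h_1>\rho/(4\lambda)$, so that
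$$Mh_1>1. \tag{7}$$
At each of these scales $h$, divide the line into *cells* $[kh,(k+1)h)$, $k\in\mathbb Z$. The cell of a point $t\in[a,b]$ contains exactly $nh$ design points. Regard the data as a function, $Y(i/n)=Y_i$, and likewise the errors. Define
$$T_h(t)=\operatorname{med}\{D_hY(x): x\text{ is a design point in the cell of }t\}.$$
The median of an even number of values is the average of the two middle ones.

We say that $t$ *passes at level $j$* if
$$|T_{h_j}(t)|>\tfrac12Kh_j^\alpha .$$
The *depth* of $t$ is the largest $j\in\{0,\dots,J\}$ such that $t$ passes at all the levels $1,\dots,j$. Our estimator is
$$\theta_n^*=\text{the leftmost point of maximal depth in }[a,b].$$
The depth is constant on each set $[i/n,(i+1)/n)\cap[a,b]$, so $\theta_n^*$ exists and is measurable.

**THEOREM 4.1.** *For every error distribution there are constants $B,c>0$, depending only on that distribution and on the parameters of $\mathcal G$, such that for all $n\ge2\lambda/\rho$ and all $C\ge2M$,*
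$$\sup_{f\in\mathcal G}\mathbb P_f(|\theta_n^*-\theta|\ge Cr_n)\le B\exp(-c\,C^{1+2\alpha}).$$

**REMARK 4.2** (Tuning). The estimator depends on the parameters of the class, but not on the error distribution. No finest scale has to be selected. Tests at scales below $r_n$ may be unreliable, but they only choose among points which have passed all the coarser tests.

### 4.2. Lower bound

We use the two-point method; see Korostelev and Tsybakov (1993). Our two signals will agree outside an interval of length $O(r_n)$, so that their distance can be bounded by counting design points.

Suppose that $L>\beta K$, and choose $K'>K$ with $\beta K'<L$. Let
$$\Phi_0(x)=Ax_+^\alpha,$$
where $x_+^0=\mathbf 1\{x>0\}$ and $A>0$ is such that $\Phi_0^{(N)}(x)=K'x^\beta$ for $x>0$. Let $\chi:\mathbb R\to[0,1]$ be infinitely differentiable, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0\le\varepsilon\le1/2$ and $h>0$, put
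$$\Phi_\varepsilon(x)=\chi(x)\Phi_0(x-\varepsilon)+\{1-\chi(x)\}\Phi_0(x),\qquad f_\varepsilon(x)=h^\alpha\Phi_\varepsilon\Big(\frac{x-a}h\Big). \tag{8}$$
The singularity of $f_\varepsilon$ is at $a+\varepsilon h$.

**THEOREM 4.3.** *Let the errors be standard Gaussian, let $L>\beta K$, and fix $\varepsilon>0$ sufficiently small. Take $h=r_n$ in* (8). *There is $p>0$ such that, for all large $n$, the functions $f_0,f_\varepsilon$ belong to $\mathcal G\cap\mathcal F$ and*
$$\inf_{\hat\theta_n}\ \max_{f\in\{f_0,f_\varepsilon\}}\mathbb P_f(|\hat\theta_n-\theta|\ge\varepsilon r_n/2)\ge p .$$
*When $\alpha=0$, the two functions also belong to $\mathcal H$.*

## 5. Examples and counterexamples

The cusp used in the simulations of Raimondo (1998) is
$$f(x)=2-2(\theta-x)_+^{1/5}-2(x-\theta)_+^{3/5},\qquad\theta=0.56 .$$
With $\alpha=1/5$, it satisfies (1) for $K=1$ and $\rho\le1/6$, and (4) for $L=6/5$. It therefore belongs to $\mathcal G$, provided $\theta\in[a,b]$. It belongs to no class $\mathcal H$, since for continuous $g$ condition (2) makes the left side of (1) $O(u^\gamma)$.

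The next result shows that, for $\alpha>0$, neither $\mathcal F$ nor $\mathcal H$ can serve in both parts of Theorem 2.4.

**PROPOSITION 5.1.** *Let the errors be standard Gaussian.*

(i) *No sequence tending to zero is an upper rate for $\mathcal F$. This remains true if $K$ and $\rho$ in* (1) *are fixed.*

(ii) *If $\alpha>0$, then $\mathcal H$ has an upper rate which is $o(r_n)$. Hence $r_n$ is not a lower rate for $\mathcal H$.*

For integer $\alpha\ge1$ and $s=\alpha+1$, the proof of (ii) gives the rate $n^{-2/(2\alpha+3)}$ of Goldenshluger, Tsybakov and Zeevi (2006).

## APPENDIX

**PROOF OF PROPOSITION 3.1.** If $f$ is $N$ times differentiable on $[z,z+Nh]$, then $\Delta_h^Nf(z)=h^Ng(y)$ for some $y$ in that interval. To see this, subtract the polynomial of degree at most $N$ which interpolates $f$ at $z,z+h,\dots,z+Nh$, and apply Rolle's theorem $N$ times.

Take $t=\theta$ in case (i). In both cases, neither of the intervals
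$$W_\pm=\{y:|y-(t\pm\lambda h)|\le(N+1)h\}$$
contains $\theta$. Hence, for $|x-t|\le h$,
$$D_hf(x)=h^N\{g(y_+)-g(y_-)\}\qquad\text{for some }y_\pm\in W_\pm . \tag{9}$$

(i) Put $d=\lambda h/2$. The intervals $W_\pm$ have radius at most $d$ and are at distance at least $d$ from $\theta$. By (3) and (5),
$$|g(y_\pm)-g(\theta\pm\lambda h)|\le L(\lambda h/2)^{\alpha-s}\{(N+1)h\}^\gamma\le Kh^\beta/8 .$$
By (1), the number $g(\theta+\lambda h)-g(\theta-\lambda h)$ has modulus at least $Kh^\beta$. Take $\sigma$ to be its sign, and apply (9).

(ii) Put $d=Mh/2$. Both points $y_\pm$ lie in $[t-2\lambda h,t+2\lambda h]$. Since $M\ge8\lambda$, this interval has length at most $d$ and is at distance at least $d$ from $\theta$. By (3) and (6),
$$|g(y_+)-g(y_-)|\le L(Mh/2)^{\alpha-s}(4\lambda h)^\gamma\le Kh^\beta/4 ,$$
and (9) gives the result. $\square$

**PROOF OF THEOREM 4.1.**

*The noise in one cell.* Consider a cell of length $h=m/n$ which meets $[a,b]$. At a design point $x=i/n$ of this cell,
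$$D_h\mathcal E(x)=\zeta-\zeta',\qquad \zeta=\Delta_h^N\mathcal E(x+\lambda h),\quad \zeta'=\Delta_h^N\mathcal E(x-\lambda h).$$
Since $2\lambda>N$, the variables $\zeta,\zeta'$ involve disjoint sets of errors. They are thus i.i.d., with a law which does not depend on $n$, $h$ or $x$. All the indices involved are congruent to $i$ modulo $m$. Consequently the $m$ variables $D_h\mathcal E(x)$ of the cell are i.i.d. and symmetric. Let $\mu$ be their median.

We bound $\mu$ with the help of a classical concentration function argument. Fix $R\ge K$ with $\mathbb P(|\zeta|\le R)\ge1/2$, and let $0<u\le R$. Cover $[-R,R]$ by disjoint half-open intervals $I_1,\dots,I_\ell$ of length $u$, with $\ell\le3R/u$. By the Cauchy–Schwarz inequality,
$$q:=\mathbb P(|\zeta-\zeta'|<u)\ge\sum_{k=1}^\ell\mathbb P(\zeta\in I_k)^2\ge\frac1{4\ell}\ge\frac u{12R}.$$
By symmetry, the number $S$ of design points in the cell with $D_h\mathcal E(x)\ge u$ is binomial with parameters $m$ and $(1-q)/2$. If $\mu\ge u$, then $S\ge m/2$. Hoeffding's (1963) inequality states that $\mathbb P(S-\mathbb ES\ge m\eta)\le e^{-2m\eta^2}$ for $\eta>0$. It gives $\mathbb P(\mu\ge u)\le e^{-mq^2/2}$, and the same bound holds for $-\mu$. Taking $u=Kh^\alpha/4$, we obtain
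$$\mathbb P(|\mu|\ge\tfrac14Kh^\alpha)\le2\exp(-c_1nh^{1+2\alpha}),\qquad c_1=\tfrac12\Big(\frac K{48R}\Big)^2. \tag{10}$$

*One level.* Fix $f\in\mathcal G$. Call level $j$ *quiet* if $|\mu|<\frac14Kh_j^\alpha$ in every cell of length $h_j$ which meets $[a,b]\cap[\theta-2Mh_j,\theta+2Mh_j]$. These cells are not random, and there are at most $4M+1$ of them. By (10),
$$\mathbb P_f(\text{level } j\text{ is not quiet})\le(8M+2)\exp(-c_1nh_j^{1+2\alpha}). \tag{11}$$
The median is monotone in each entry and commutes with the addition of a constant. Therefore $T_h(t)-\mu$ lies between the smallest and the largest value of $D_hf$ at the design points of the cell of $t$. Proposition 3.1 now shows that, at a quiet level $j$,
$$\theta\text{ passes, and no }t\in[a,b]\text{ with }Mh_j\le|t-\theta|\le2Mh_j\text{ passes.} \tag{12}$$

*All levels.* Suppose that levels $1,\dots,j$ are quiet. By (12), $\theta$ has depth at least $j$, and hence so has $\theta_n^*$. By (7), $|\theta_n^*-\theta|<Mh_1$. If $i<j$ and $|\theta_n^*-\theta|<Mh_i=2Mh_{i+1}$, then (12) at level $i+1$ forces $|\theta_n^*-\theta|<Mh_{i+1}$. By induction, $|\theta_n^*-\theta|<Mh_j$. It follows from (11) that, for every $j\le J$,
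$$\mathbb P_f(|\theta_n^*-\theta|\ge Mh_j)\le(8M+2)\sum_{i=1}^j\exp(-c_1nh_i^{1+2\alpha}). \tag{13}$$

Now let $C\ge2M$. We may assume that $Cr_n<1$, for otherwise the probability in the theorem is zero. Since $r_n\ge1/n$, we have $Mh_J\le Cr_n<Mh_1$. Thus some $j$ satisfies $Mh_j\le Cr_n<2Mh_j$. Put $z=(C/2M)^{1+2\alpha}\ge1$. For $i\le j$,
$$nh_i^{1+2\alpha}\ge2^{j-i}z\ge(j-i+1)z .$$
Hence (13) gives
$$\mathbb P_f(|\theta_n^*-\theta|\ge Cr_n)\le(8M+2)\sum_{k\ge1}e^{-c_1kz}\le\frac{8M+2}{1-e^{-c_1}}\,e^{-c_1z}.\qquad\square$$

**PROOF OF THEOREM 4.3.**

*The two signals.* The function $\Phi_\varepsilon$ vanishes on $(-\infty,\varepsilon]$, is infinitely differentiable off $\varepsilon$, and is of class $C^{N-1}$ if $N\ge1$. We claim that, for all sufficiently small $\varepsilon\ge0$,
$$\Phi_\varepsilon^{(N)}(x)\ge K(x-\varepsilon)^\beta,\qquad|\Phi_\varepsilon^{(N+1)}(x)|\le L(x-\varepsilon)^{\beta-1},\qquad x>\varepsilon. \tag{14}$$
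For $\varepsilon<x<1$ we have $\Phi_\varepsilon^{(N)}(x)=K'(x-\varepsilon)^\beta$, and for $x>2$ we have $\Phi_\varepsilon^{(N)}(x)=K'x^\beta$. On both ranges (14) follows from $K'>K$ and $\beta K'<L$. For $x\in[1,2]$, the inequalities are strict at $\varepsilon=0$, and all their terms are continuous in $(x,\varepsilon)\in[1,2]\times[0,1/2]$. The claim follows by compactness.

Fix such an $\varepsilon>0$, and take $n$ so large that $a+\varepsilon h\le b$. For each of $f_0$ and $f_\varepsilon$, the derivative $g$ vanishes to the left of the singularity $\theta$. To the right, (14) becomes
$$g(x)\ge K(x-\theta)^\beta,\qquad|g'(x)|\le L(x-\theta)^{\beta-1}.$$
So (1) and (4) hold, and both functions belong to $\mathcal G$.

They also belong to $\mathcal F$. Indeed, $g$ is differentiable off $\theta$. If $\beta=0$, then $g'$ vanishes outside $[a+h,a+2h]$ wherever it is defined, so it is bounded, and (2) holds with a constant depending on $h$. If $\alpha=0$, both functions have the form $K'\mathbf 1\{x>\theta\}$ and so belong to $\mathcal H$.

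*Their distance.* The difference $f_\varepsilon-f_0$ vanishes outside $(a,a+2h)$ and is bounded in modulus by $A(2h)^\alpha$. Since $nh\ge1$, this interval contains at most $3nh$ design points. Hence
$$v^2:=\sum_{i=1}^n\{f_\varepsilon(i/n)-f_0(i/n)\}^2\le3\cdot4^\alpha A^2\,nh^{1+2\alpha}=3\cdot4^\alpha A^2 .$$

Consider any two signals whose vectors of values at the design points are at Euclidean distance $v$, and whose change points are $\delta>0$ apart. By the Neyman–Pearson lemma, the two error probabilities of any test between them sum to at least $2\mathbb P(Z>v/2)$, where $Z$ is standard Gaussian. Apply this to the test which selects the change point nearer to $\hat\theta_n$. It follows that, for at least one of the two signals,
$$\mathbb P_f(|\hat\theta_n-\theta|\ge\delta/2)\ge\mathbb P(Z>v/2). \tag{15}$$
In our case $\delta=\varepsilon r_n$, and $v$ is bounded independently of $n$. $\square$

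This completes the proof of Theorem 2.4.

**PROOF OF PROPOSITION 5.1.** (i) Let $\Phi_0$ be the power function of Section 4.2, here with $K'=K$. Let $\varphi$ be an infinitely differentiable probability density supported in $[0,1]$, and put
$$\Psi_\eta(x)=\int\Phi_0(x-\eta y)\varphi(y)\,dy,\qquad\eta>0 .$$
Then $\Psi_\eta$ is infinitely differentiable and $\Psi_\eta^{(N)}$ is nondecreasing. The functions
$$\Phi_0(x-a)+\Psi_\eta(x-b)\qquad\text{and}\qquad\Psi_\eta(x-a)+\Phi_0(x-b)$$
therefore belong to $\mathcal F$, with change points $a$ and $b$, and satisfy (1) with the given $K,\rho$. As $\eta\to0$, $\Psi_\eta\to\Phi_0$ pointwise, because $\Phi_0$ is left-continuous. Thus $v\to0$ for fixed $n$. By (15), for every $n$ and every estimator, the supremum of $\mathbb P_f(|\hat\theta_n-\theta|\ge(b-a)/2)$ over these functions is at least $1/2$.

(ii) Suppose first that $\beta>0$. Choose $u_0\in(0,\rho]$ with $K_0:=Ku_0^\beta-2Lu_0^\gamma>0$. By (1) at $u_0$ and by (2), every $f\in\mathcal H$ satisfies $|g(\theta+u)-g(\theta-u)|\ge K_0$ for $0<u\le u_0$. Hence $\mathcal H\subset\mathcal H_{s,N}(K_0,L,u_0)$. Theorem 4.1, with $N$ in place of $\alpha$, gives the upper rate $n^{-1/(1+2N)}=o(r_n)$.

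Suppose now that $\alpha=N\ge1$. All the bounds below are uniform over $\mathcal H$. By (1) and (2), $g$ has a jump $\kappa$ at $\theta$, with $|\kappa|\ge K$. Taylor's formula on each side of $\theta$ gives
$$f(x)=P(x)+\kappa(x-\theta)_+^N/N!+O(|x-\theta|^s),$$
where $P$ is a polynomial of degree at most $N$. Put $w=n^{-1/(1+2s)}$, and let $\hat t$ be a point of $w\mathbb Z$ nearest to $\theta_n^*$. Since $r_n=o(w)$, Theorem 4.1 shows that, with probability tending to one, $\hat t$ is one of the at most three nonrandom points $t\in w\mathbb Z$ with $|t-\theta|\le w$.

For each such $t$, put $y=(x-t)/w$ and $y_0=(\theta-t)/w\in[-1,1]$. Fit a polynomial of degree $N$ in $y$ by least squares to the data with $y\in[2,3]$, and another to the data with $y\in[-3,-2]$. The two Gram matrices, divided by $nw$, have nonsingular limits. Each fit therefore recovers the coefficients of the polynomial part of $f$ on its side with error
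$$O(w^s)+O_P((nw)^{-1/2})=O_P(w^s).$$
Write the first fit minus the second as $\sum_kq_ky^k$, and let $Q=\kappa w^N/N!$. Comparison with $Q(y-y_0)^N$ gives
$$q_N=Q\{1+O_P(w^\gamma)\},\qquad q_{N-1}=Q\{-Ny_0+O_P(w^\gamma)\}.$$
The estimator $t-wq_{N-1}/(Nq_N)$, evaluated at $t=\hat t$, thus has error $O_P(w^{1+\gamma})$. Finally, $w^{1+\gamma}=o(r_n)$, because
$$(1+\gamma)(1+2N)-(1+2s)=\gamma(2N-1)>0.\qquad\square$$
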